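\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{SKAF: Sparsified Kronecker Approximation of the\\ Fisher Information Matrix in Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix optimizers such as Shampoo, SOAP and DyKAF replace the empirical Fisher matrix of a layer by a Kronecker product that is updated after every gradient. The best such product depends on the whole Fisher matrix, which has $n^4$ entries for an $n\times n$ layer, and these update rules can miss it by a polynomial factor. We determine how much memory it takes to follow the optimum. For a deterministic one-pass method to attain a $1-\eps$ fraction of the best cosine similarity with the Fisher matrix,
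\[
\min\{\,n^2\eps^{-4},\ n^{8/3}\eps^{-4/3},\ n^4\,\}
\]
bits are necessary and, up to logarithmic factors, sufficient. The upper bound is attained in polynomial time by \textbf{SKAF} (\textbf{S}parsified \textbf{K}ronecker \textbf{A}pproximation of the \textbf{F}isher matrix). It holds at every step of every gradient sequence, with no spectral gap, no distributional assumption and no closeness to a Kronecker product. Thus any fixed accuracy is available in the memory of Shampoo, up to logarithms, and the full Fisher matrix becomes necessary only at accuracy about $1/n$.
\end{abstract}

\section{Introduction}

Much of the recent progress in training deep networks comes from better preconditioning of the gradient. A natural preconditioner is built from the Fisher information matrix \citep{amari}, or from its empirical version, the second moment of the gradients. Even for one $n\times n$ layer this matrix is too large to keep. K-FAC \citep{kfac}, Shampoo \citep{shampoo} and SOAP \citep{soap} therefore work with a Kronecker product of two $n\times n$ factors.

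Which factors should one use? In the Frobenius norm the answer is classical: the top singular pair of a rearrangement of the Fisher matrix \citep{vlp}. This optimum is the benchmark against which \citet{morwani} measure Shampoo, using cosine similarity. An optimizer, however, sees each gradient once and then discards it. \citet{dykaf} single out the apparent need for the full Fisher matrix as the basic obstacle to optimal factors. Their method, DyKAF, follows the optimum with a projector-splitting integrator. It works well in experiments, but its guarantee covers one step and assumes that the Fisher matrix is almost a Kronecker product.

This leaves the underlying question open. Can near-optimal Kronecker factors be maintained along an arbitrary gradient sequence without storing the Fisher matrix, and at what cost? We show that they can, and that the cost is
\begin{equation}\label{eq:mem}
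\cM(n,\eps):=\min\{n^2\eps^{-4},\,n^{8/3}\eps^{-4/3},\,n^4\}=
\begin{cases}
n^2\eps^{-4}, & \eps\ge n^{-1/4},\\
n^{8/3}\eps^{-4/3}, & n^{-1}\le\eps\le n^{-1/4},\\
n^4, & \eps\le n^{-1}.
\end{cases}
\end{equation}
The contributions are as follows.
\begin{itemize}
\item We give a deterministic one-pass algorithm for $m\times n$ layers that uses $\widetilde O(\cM(m+n,\eps))$ bits and always returns positive semidefinite factors with at least $1-\eps$ times the optimal cosine similarity (Theorem~\ref{thm:upper}). It approximates the entire rearranged Fisher matrix to relative error $\eps$ in the spectral norm. Being deterministic, it remains valid when the gradients depend on its earlier answers, as they do in training.
\item We prove that every deterministic one-pass method for $n\times n$ layers needs $\Omega(\cM(n,\eps))$ bits, even if it only has to return the factors (Theorem~\ref{thm:lower}). All three regimes in \eqref{eq:mem} are therefore tight up to logarithms.
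\item The main tool is an online splitting of the gradients into $O(\log^2(m+n))$ sequences that can be subsampled (Proposition~\ref{prop:split}). It is driven by an implicit version of the DyKAF update. That update alone, with restarts, is already within a factor $O(\log^3(m+n))$ of the optimum (Proposition~\ref{prop:light}).
\end{itemize}

\section{Notation and Background}
\subsection{Preliminaries}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. A \emph{unit} matrix has Frobenius norm one. The relation $A\preceq B$ means that $B-A$ is positive semidefinite (PSD). Vectorization is by rows, so $(A\otimes B)\vect(Y)=\vect(AYB^\top)$. The gradients are $G_1,\dots,G_T\in\R^{m\times n}$, and $N=m+n$. The notation $\widetilde O$ hides a fixed power of $\log(NT/\eps)$.

\begin{definition}
The empirical Fisher matrix and its rearrangement are
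\[
F_t=\sum_{i\le t}\vect(G_i)\vect(G_i)^\top,\qquad
\cR(F_t)=\sum_{i\le t}G_i\otimes G_i .
\]
We put $\sigma(F)=\|\cR(F)\|_2$ and $\sigma_t=\sigma(F_t)$.
\end{definition}

The matrix $\cR(F_t)$ represents the map $\Phi_t(Y)=\sum_{i\le t}G_iYG_i^\top$, whose adjoint is $\Phi_t^*(X)=\sum_{i\le t}G_i^\top XG_i$. Since
\[
\langle F_t,L\otimes R\rangle=\langle L,\Phi_t(R)\rangle=\vect(L)^\top\cR(F_t)\vect(R),
\]
the number $\sigma_t$ is the maximum of $\langle F_t,L\otimes R\rangle$ over unit $L,R$. Hence the best cosine similarity between $F_t$ and a Kronecker product is $\sigma_t/\|F_t\|$, and the best squared error is $\|F_t\|^2-\sigma_t^2$ \citep{vlp}.

\begin{definition}
The \emph{value} of a pair of unit matrices $(L,R)$ at step $t$ is $\langle F_t,L\otimes R\rangle$. The pair is \emph{$\eps$-optimal} if its value is at least $(1-\eps)\sigma_t$.
\end{definition}

\begin{definition}
For any matrix $Z$, let $|Z|=(Z^\top Z)^{1/2}$ and
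$\widehat Z=\begin{pmatrix}|Z^\top|&Z\\ Z^\top&|Z|\end{pmatrix}$.
\end{definition}

The singular value decomposition (SVD) shows that $0\preceq\widehat Z\preceq2\|Z\|_2I$ and $|A\otimes B|=|A|\otimes|B|$. We use two standard forms of the Cauchy--Schwarz inequality:
\begin{gather}
\begin{pmatrix}P&E\\E^\top&Q\end{pmatrix}\succeq0\quad\Longrightarrow\quad\|E\|_2^2\le\|P\|_2\|Q\|_2,\label{eq:block}\\
\Big\|\sum_iA_i\otimes B_i\Big\|_2^2\le\Big\|\sum_iA_iA_i^\top\Big\|_2\,\Big\|\sum_iB_i^\top B_i\Big\|_2 .\label{eq:cs}
\end{gather}
The second follows from $A\otimes B=(A\otimes I)(I\otimes B)$, and it also holds with $A$ and $B$ exchanged on the right. The following facts are standard as well.

\begin{proposition}\label{prop:basic}
For all square $L,R$,
\begin{equation}\label{eq:modulus}
2\langle F_t,L\otimes R\rangle\le\langle F_t,|L|\otimes|R|\rangle+\langle F_t,|L^\top|\otimes|R^\top|\rangle .
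\end{equation}
Consequently $\sigma_t$ is attained at a PSD pair, and adding gradients cannot decrease it. Moreover, $\|G_i\|_2^2\le\sigma_t$ for $i\le t$, and $\tr F_t/N\le\sigma_t\le\tr F_t$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\subsection{Model of Computation}

A one-pass algorithm reads each gradient once. Its \emph{memory} is the number of bits that it carries from one step to the next. Gradient entries are floating-point numbers with $O(\log(NT/\eps))$ bits. The lower bound allows any computation within a step. Our algorithm uses real arithmetic and the SVD within a step, and its workspace, counted in real numbers, obeys the same bound as its memory.

\section{The Worst-Case View of Shampoo and DyKAF}

Shampoo and SOAP accumulate $L=\sum_iG_iG_i^\top$ and $R=\sum_iG_i^\top G_i$. This is one power iteration for $\Phi_t$, started from the identity \citep{morwani}, and one iteration need not suffice. In dimension $n+1$, take the gradient $n^{2/3}e_1e_1^\top$ together with all $e_ie_j^\top$ for $i,j\ge2$. Then $\sigma_t=n^{4/3}$ and the best cosine similarity tends to one. But $L=R=\diag(n^{4/3},n,\dots,n)$, and after normalization both $(L,R)$ and $(L^{1/2},R^{1/2})$ have value at most $2n$.

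DyKAF spreads the power iteration along the stream. Up to rescaling, its step is
\begin{equation}\label{eq:dykaf}
(L,R)\leftarrow\big(\|R\|^2L+GRG^\top,\ \|L\|^2R+G^\top LG\big).
\end{equation}
A gradient is seen only through the current factors. If $G_1=e_1e_1^\top$ and all later gradients equal $e_2e_2^\top$, the factors stay at their initial value $e_1e_1^\top$. Their value is $1$, while $\sigma_t=t-1$ for $t\ge2$.

General low-rank sketches do not close this gap. They approximate the residual $\|F_t\|^2-\sigma_t^2$ to a factor $1+\eps$ \citep{cw}. This says nothing about the factors when $\sigma_t^2\ll\eps\|F_t\|^2$, and a single orthogonal gradient already has $\sigma_1=\|F_1\|/n$. Error relative to $\sigma_t$ is a much stronger demand. For a general $n^2\times n^2$ matrix, even a constant-factor estimate of the spectral norm requires a linear sketch of size $\Omega(n^4)$ \citep{lw}. We must therefore use the special form $G\otimes G$ of the updates.

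\section{Dynamic Sparsification of the Fisher Information Matrix}

The plan is to write $\cR(F_t)$ as a sum of simple terms and keep a small reweighted subset of them. This section gives the three ingredients. They are designed for the normalization $\sigma_t\le1/2$, which Section~\ref{sec:skaf} removes.

\subsection{Splitting the Gradient}

The natural error bound for subsampling $\sum_iG_i\otimes G_i$ scales with $\|\sum_iG_iG_i^\top\|_2^{1/2}\|\sum_iG_i^\top G_i\|_2^{1/2}$. This can be far above $\sigma_t$. For the gradients $e_1e_j^\top$ and $e_je_1^\top$ with $2\le j\le n$, it equals $n-1$, whereas $\sigma_t=\sqrt{n-1}$. Each of the two families separately has no such gap. We need a similar separation in general, found online and without a preferred basis.

\begin{definition}
A sequence $(H_i)$ is \emph{$\lambda$-balanced} if $\sum_iH_iH_i^\top\preceq3\lambda I$ and $\sum_iH_i^\top H_i\preceq3\lambda^{-1}I$. Its \emph{skew} is $\max\{\lambda,\lambda^{-1}\}$.
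\end{definition}

We freeze the normalization in \eqref{eq:dykaf} and make the step implicit:
\begin{equation}\label{eq:implicit}
X_t=X_{t-1}+G_tY_tG_t^\top,\qquad Y_t=Y_{t-1}+G_t^\top X_tG_t,\qquad X_0=I_m,\quad Y_0=I_n .
\end{equation}
These two matrices tell us how to cut $G_t$. Let $h=\lceil\log_2(4\sqrt N)\rceil$ and
\[
\psi_{-1}=0,\qquad \psi_a(x)=\frac{2^a}{x+2^a}\quad(0\le a<h),\qquad\psi_h=1,\qquad\phi_a=\psi_a-\psi_{a-1}.
\]
The functions $\phi_0,\dots,\phi_h$ are nonnegative and sum to one, so the pieces in Algorithm~\ref{alg:split} sum to $G_t$.

\begin{algorithm}[ht]
\caption{\texttt{split}. Online splitting of the gradient.}\label{alg:split}
\begin{algorithmic}[1]
\Require $X_{t-1},Y_{t-1}$ and the gradient $G_t$.
\State Solve the linear system \eqref{eq:implicit} for $X_t,Y_t$.
\State \Return the pieces $H_t^{ab}=\phi_a(X_t)\,G_t\,\phi_b(Y_t)$ for $0\le a,b\le h$.
\end{algorithmic}
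\end{algorithm}

\begin{proposition}\label{prop:split}
Suppose that $\|G_i\|_2^2\le1/2$ for $i\le t$. Then \eqref{eq:implicit} has a unique solution, the matrices $X_i$ and $Y_i$ are nondecreasing in the PSD order, and
\begin{equation}\label{eq:sub}
X_t\preceq I+\Phi_t(Y_t),\qquad Y_t\preceq I+\Phi_t^*(X_t).
\end{equation}
If in addition $\|X_t\|,\|Y_t\|\le4\sqrt N$, then for all $a,b$,
\begin{equation}\label{eq:pieces}
\sum_{i\le t}H_i^{ab}(H_i^{ab})^\top\preceq\tfrac32\,2^{a-b}I,\qquad
\sum_{i\le t}(H_i^{ab})^\top H_i^{ab}\preceq\tfrac32\,2^{b-a}I .
\end{equation}
Both hypotheses hold whenever $\sigma_t\le1/2$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:split}.\end{proof}

\subsection{Clipping the Skew}

Large skew makes subsampling more expensive. It is caused by only a few directions, however, and for small $\eps$ it pays to treat these exactly. We find them with the online PCA rule of \citet{bgkl}, given in Algorithm~\ref{alg:clip}.

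\begin{algorithm}[ht]
\caption{\texttt{clip}. Removal of heavy directions at threshold $M$.}\label{alg:clip}
\begin{algorithmic}[1]
\Require $U$ with orthonormal columns (initially none), $C\succeq0$ (initially $0$), and a piece $H_t$.
\State $H_t'\gets UU^\top H_t$, \quad $H_t''\gets H_t-H_t'$, \quad $C\gets C+H_t''H_t''^\top$
\For{each eigenpair $(\nu,u)$ in an orthonormal eigendecomposition of $C$ with $\nu>M$}
\State append $u$ to $U$ and set $C\gets C-\nu uu^\top$
\EndFor
\State \Return the heavy part $H_t'$ and the light part $H_t''$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:clip}
Let $(H_i)$ satisfy \eqref{eq:pieces} with $2^{a-b}>M\ge1$. Then $(H_i'')$ is $M$-balanced, and $U$ has at most $2N/M^2$ columns.
\end{proposition}
\begin{proof}See Appendix~\ref{app:clip}.\end{proof}

If $2^{b-a}>M$, we apply the same rule to the transposed pieces.

\subsection{Deterministic Halving}

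An \emph{atom} is a triple $(Z,w,c)$. Here $Z\in\R^{m^2\times n^2}$, the \emph{weight} $w\ge\|Z\|_2$ is a power of two, and the \emph{cost} satisfies $1\le c\le N$. Put $d=m^2+n^2$. Algorithm~\ref{alg:halve} keeps one buffer for each weight. When a buffer fills, it discards at least half of the cost and doubles the remaining atoms.

\begin{algorithm}[ht]
\caption{\texttt{halve}. Parameters: $0<\delta\le1$, capacity $K\ge N$, number of levels $\ell$, and $\theta=\delta/(2\ell)$.}\label{alg:halve}
\begin{algorithmic}[1]
\State Put the incoming atom in the buffer of its weight.
\While{some buffer $\{(Z_i,w,c_i)\}$ has $\sum_ic_i\ge K$}
\State find signs $\xi_i$ with $\sum_i\xi_ic_i\le0$ and $\pm\sum_i\xi_i\widehat Z_i\preceq\theta\sum_i\widehat Z_i+\theta^{-1}w\ln(4d)\,I$
\State empty the buffer, and put $(2Z_i,2w,c_i)$ in the next buffer for each $i$ with $\xi_i=1$
\EndWhile
\end{algorithmic}
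\end{algorithm}

\begin{proposition}\label{prop:halve}
The required signs exist. They can be found deterministically with $\poly(K,d)$ products of the matrices $\widehat Z_i$ with vectors and $O(d+K)$ extra numbers. At any time, define
\[
D_L=\Big\|\sum|Z^\top|\Big\|_2,\qquad D_R=\Big\|\sum|Z|\Big\|_2,\qquad W=\sum cw,
\]
with sums over the input atoms so far. Suppose that at most $\ell$ powers of two lie between the smallest input weight and $W$, inclusive. Then the stored atoms have total cost at most $2K\ell$. The sum of their matrices differs from $\sum Z$ by a matrix $E$ with
\[
\|E\|_2^2\le(\delta D_L+\gamma)(\delta D_R+\gamma),\qquad\gamma=\frac{4\ell^2\ln(4d)\,W}{\delta K}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:halve}.\end{proof}

\section{SKAF Algorithm}\label{sec:skaf}

\subsection{Products of Two Pieces}

After splitting, $\cR(F_t)$ is a sum of expressions $\sum_iA_i\otimes B_i$ with balanced sequences $(A_i)$ and $(B_i)$. For a matrix $A$, let the \emph{slice} $A^{[j]}$ be the part of its SVD with singular values in $(2^{j-1},2^j]$. We break $A_i\otimes B_i$ into the nonzero atoms
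\begin{equation}\label{eq:atoms}
Z=A_i^{[j]}\otimes B_i^{[j+k]},\qquad w=2^{2j+k},\qquad c=\rank A_i^{[j]}+\rank B_i^{[j+k]} .
\end{equation}
In factored form such an atom takes $O(cN)$ numbers. We call $k$ its \emph{class}.

Fix a power of two $\eta\le1/2$. The procedure \texttt{kron\_sparsify} discards the atoms with $2^{|k|}>1/\eta$ or $w<\eta/(TN^2)$. It sends each remaining class to its own copy of \texttt{halve}, with
\[
\delta=2^{|k|}\eta,\qquad
\ell=\Big\lceil\log_2\frac{48N^3T}{\eta^2}\Big\rceil,\qquad
K=\frac{\ell^2\ln(4d)\,N\kappa}{\eta^2},\qquad
\kappa=\min\{M,\eta^{-2}\}.
\]

\begin{proposition}\label{prop:pair}
Let $(A_i)$ and $(B_i)$ be balanced with skews at most $M\in[1,\infty]$. At every step $t\le T$, \texttt{kron\_sparsify} approximates $\sum_{i\le t}A_i\otimes B_i$ to spectral error $320\,\eta\log_2(1/\eta)$. It stores $O\big(N^2\kappa\eta^{-2}\,\ell^3\log d\,\log(1/\eta)\big)$ numbers.
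\end{proposition}
\begin{proof}See Appendix~\ref{app:pair}.\end{proof}

\subsection{SKAF}

Algorithm~\ref{alg:skaf} combines the ingredients. The terms in line~5 are cheap to accumulate because every heavy part lies in a small, growing subspace. Since $\sigma_t$ is unknown, SKAF runs $O(\log(N/\eps))$ copies of the algorithm at different scales and selects among them by their own estimates.

\begin{algorithm}[ht]
\caption{\textbf{SKAF}, step $t$ at a fixed scale. Parameters: accuracy $\eta$ and threshold $M$.}\label{alg:skaf}
\begin{algorithmic}[1]
\State $\{H_\alpha\}\gets\texttt{split}(G_t)$, where $\alpha=(a,b)$
\For{each $\alpha=(a,b)$}
\State $(H_\alpha',H_\alpha'')\gets\texttt{clip}_\alpha(H_\alpha)$ if $2^{|a-b|}>M$, and $(0,H_\alpha)$ otherwise
\EndFor
\State $G''\gets\sum_\alpha H_\alpha''$
\State For each clipped $\alpha$, add $H_\alpha'\otimes G_t$ and $G''\otimes H_\alpha'$ to exact running sums.
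\For{each pair $(\alpha,\beta)$}
\State $\texttt{kron\_sparsify}_{\alpha\beta}(H_\alpha'',H_\beta'')$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\eps<1$. SKAF is a deterministic one-pass algorithm with $\widetilde O(\cM(N,\eps))$ bits of memory and $\poly(N,1/\eps,\log T)$ operations per step. For every gradient sequence and every $t\le T$, it holds a representation of a matrix $\cS_t$ with
\begin{equation}\label{eq:sketch}
\|\cS_t-\cR(F_t)\|_2\le\eps\,\|\cR(F_t)\|_2,
\end{equation}
and it returns an $\eps$-optimal pair of PSD factors $(L_t,R_t)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\paragraph{Approximation error.}
Let $v$ be the value of $(L_t,R_t)$ and put $\tilde v=\vect(L_t)^\top\cS_t\vect(R_t)$. Then $v\ge(1-\eps)\sigma_t$ and $|\tilde v-v|\le\eps\sigma_t$, so
\[
\|F_t-\tilde v\,L_t\otimes R_t\|^2=\|F_t\|^2-v^2+(\tilde v-v)^2\le\min_{L,R}\|F_t-L\otimes R\|^2+2\eps\sigma_t^2 .
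\]
By Weyl's inequality, \eqref{eq:sketch} also gives every singular value of $\cR(F_t)$ to within $\eps\sigma_t$.

\paragraph{Moving averages.}
Feeding in $\beta^{-t/2}G_t$ gives the same guarantees for an exponential moving average with any fixed decay $\beta\in(0,1)$. Indeed, the guarantees are scale invariant, and the growing scale takes only $O(\log T)$ exponent bits.

\paragraph{Running time.}
The slow parts are the choice of signs and the deterministic start of the power method. Both can use fresh random bits instead. With $M=\infty$, an update then takes $\widetilde O(N^3)$ amortized operations, and extracting the factors takes $\widetilde O(N^3\eps^{-5})$. The guarantees then hold with high probability, even for adaptively chosen gradients (Appendix~\ref{app:upper}).

\subsection{A Lightweight Variant}

The recursion \eqref{eq:implicit} also gives a method with the storage and per-step cost of DyKAF, up to constants. Keep $X,Y$, the current answer and a scale $s$, initially $0$. On a nonzero gradient $G$, do the following.
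\begin{itemize}
\item If $\|G\|_2^2>s/2$, set the answer to $(uu^\top,vv^\top)$, where $u,v$ are top singular vectors of $G$. Set $s\gets4\|G\|_2^2$ and reset $X,Y$ to $I$.
\item Otherwise apply \eqref{eq:implicit} to $G/\sqrt s$. If now $\|X\|^2+\|Y\|^2>4N$, set the answer to $(X/\|X\|,Y/\|Y\|)$, double $s$, and reset $X,Y$ to $I$.
\end{itemize}

\begin{proposition}\label{prop:light}
In exact arithmetic, for every gradient sequence and at every step, the current answer has value at least $\sigma_t/O(\log^3N)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:light}.\end{proof}

\section{Memory Lower Bound}

SKAF approximates all of $\cR(F_t)$ although only its top singular pair is requested. For a deterministic method, asking only for that pair saves nothing.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\eps_0,n_0>0$ with the following property. Let $n\ge n_0$ and $0<\eps\le\eps_0$. Every deterministic one-pass algorithm that returns an $\eps$-optimal pair for all sequences of at most $2n^2$ gradients in $\R^{n\times n}$ uses at least $c_0\,\cM(n,\eps)$ bits. This holds even if the entries have $O(\log n)$ bits and the returned factors need not be PSD.
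\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The proof has two parts. First, later gradients can steer the optimum toward any PSD pair, so the state must determine the values of all such pairs. Second, we count the Fisher matrices that these values distinguish.

The hard gradients are block diagonal. One block is a dense random matrix and the other has a single nonzero entry. The second block acts as a label that exposes the first in a cross term of $\cR(F_t)$. With labels from an $a\times b$ grid, $a\le b$, the cross term holds order $abn^2$ bits at spectral norm $a^{-3/4}b^{-1/4}$. Increasing $b$ up to order $n$ gives the first regime of \eqref{eq:mem}. Increasing $a$ after that gives the second.

\section{Related Work}

The nearest Kronecker product goes back to \citet{vlp}. \citet{morwani} relate it to Shampoo. \citet{dykaf} follow it dynamically, building on the integrators of \citet{lo} and \citet{ckl}, and their update is the starting point for \eqref{eq:implicit}. \citet{lin} and \citet{liu} compare Kronecker fits under the Frobenius norm and other divergences. We are not aware of an earlier one-pass method, deterministic or randomized, that guarantees a constant fraction of $\sigma_t$ on every stream in nearly quadratic memory.

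Streaming low-rank approximation has randomized solutions for general updates \citep{cw} and deterministic ones for row updates \citep{fd}. Their errors are measured against Frobenius norms of the matrix or of its tail. \citet{px} analyze Oja's method on adversarial streams with a large spectral ratio and use the growth of the iterate as a certificate. Proposition~\ref{prop:light} uses growth in a similar way. When every gradient has one nonzero entry, our problem becomes that of finding the top singular pair of a nonnegative matrix. This case is close to directed densest subgraph, for which \citet{mpqr} give a one-pass $O(\log n)$-approximation and \citet{mp} a randomized $(1-\eps)$-approximation.

The map $\Phi_t$ is completely positive. \citet{lwin} compress quantum channels, in a different sense, to $\widetilde O(n)$ Kraus operators, which is $\widetilde O(n^3)$ numbers. \citet{ly} bound the spectral norm of random sums $\sum G\otimes G$ around their mean. The quantity $\sigma_t^{1/2}$ is the norm of the gradient sequence in the operator Hilbert space of \citet{pisier}, which interpolates between the row and column norms. That fact suggests that a splitting into balanced pieces exists offline. Proposition~\ref{prop:split} constructs one online.

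The other two ingredients adapt known tools. Algorithm~\ref{alg:clip} is due in essence to \citet{bgkl}. Algorithm~\ref{alg:halve} combines halving by discrepancy in a hierarchy of buffers \citep{cm,kl} with matrix pessimistic estimators \citep{wx,tropp}, as in the sparsification of PSD sums \citep{chs}.

\section{Conclusion}

Near-optimal Kronecker factors can be maintained without the full Fisher matrix, deterministically and for every gradient sequence. For square layers, \eqref{eq:mem} gives the required memory at every small accuracy, up to logarithmic factors.

The results are theoretical. The power of the logarithm in Theorem~\ref{thm:upper} is large, and we have run no experiments. The guarantee concerns the Frobenius fit, with error relative to $\sigma_t$. It is not a bound relative to a vanishing residual, nor a bound on the training loss. We leave open whether randomization lowers the dependence on $\eps$ when only the factors are wanted.

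\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

The matrix
\[
\sum_{i\le t}\diag(G_i,G_i)\,\widehat R\,\diag(G_i,G_i)^\top=
\begin{pmatrix}\Phi_t(|R^\top|)&\Phi_t(R)\\ \Phi_t(R)^\top&\Phi_t(|R|)\end{pmatrix}
\]
is PSD. Its inner product with the PSD matrix $\widehat{-L}$ is nonnegative, which is \eqref{eq:modulus}. Taking moduli preserves the Frobenius norm, so the maximum value is attained at a PSD pair. For such a pair every gradient contributes $\langle L,G_iRG_i^\top\rangle\ge0$. This gives monotonicity, and in particular $\sigma_t\ge\|G_i\otimes G_i\|_2=\|G_i\|_2^2$. The normalized identities have value $\tr F_t/\sqrt{mn}\ge\tr F_t/N$. Finally, $\sigma_t\le\sum_i\|G_i\|_2^2\le\tr F_t$. \qed

\section{Proof of Proposition~\ref{prop:split}}\label{app:split}

\paragraph{The recursion.}
The linear map $\mathcal T(X,Y)=(G_iYG_i^\top,G_i^\top XG_i)$ has norm at most $1/2$ and preserves PSD pairs. Hence \eqref{eq:implicit} has the unique solution $(X_i,Y_i)=\sum_{j\ge0}\mathcal T^j(X_{i-1},Y_{i-1})$, and both sequences are nondecreasing. It follows that
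\[
X_t=I+\sum_{i\le t}G_iY_iG_i^\top\preceq I+\Phi_t(Y_t),
\]
and likewise for $Y_t$. This proves \eqref{eq:sub}.

Suppose that $\sigma_t\le1/2$. Then $\|G_i\|_2^2\le1/2$ by Proposition~\ref{prop:basic}. The Frobenius norm is monotone on PSD matrices, so \eqref{eq:sub} shows that $r=\max\{\|X_t\|,\|Y_t\|\}$ satisfies $r\le\sqrt N+r/2$. Thus $r\le2\sqrt N$.

\paragraph{The left filter.}
Let $\Delta_i=X_i-X_{i-1}\succeq0$. We claim that
\begin{equation}\label{eq:telescope}
\sum_{i\le t}\psi_a(X_i)\,\Delta_i\,\psi_a(X_i)\preceq2^aI\qquad(-1\le a\le h).
\end{equation}
For $a=-1$ the sum is zero. For $a=h$ it is $X_t-I\preceq2^hI$. Otherwise put $P_i=X_i+2^aI$. Applying the resolvent identity twice gives
\[
P_{i-1}^{-1}-P_i^{-1}=P_i^{-1}\Delta_iP_i^{-1}+P_i^{-1}\Delta_iP_{i-1}^{-1}\Delta_iP_i^{-1}\succeq P_i^{-1}\Delta_iP_i^{-1}.
\]
Since $\psi_a(X_i)=2^aP_i^{-1}$, the sum telescopes to at most $4^aP_0^{-1}\preceq2^aI$.

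For symmetric $A,B$ and PSD $\Delta$ we have $(A-B)\Delta(A-B)\preceq2A\Delta A+2B\Delta B$. So \eqref{eq:telescope} implies
\[
\sum_{i\le t}\phi_a(X_i)\,\Delta_i\,\phi_a(X_i)\preceq3\cdot2^aI .
\]

\paragraph{The right filter.}
For $y\ge1$ we have $\phi_b(y)^2\le2^{-b-1}y$. Indeed, $\phi_0(y)^2\le1/4$. For $b\ge1$, we have $0\le\phi_b(y)\le1-\psi_{b-1}(y)=y/(y+2^{b-1})$ and $(y+2^{b-1})^2\ge2^{b+1}y$.

Since $Y_i\succeq I$ and $G_iY_iG_i^\top\preceq\Delta_i$, we conclude that
\[
\sum_{i\le t}H_i^{ab}(H_i^{ab})^\top\preceq2^{-b-1}\sum_{i\le t}\phi_a(X_i)\,G_iY_iG_i^\top\,\phi_a(X_i)\preceq\tfrac32\,2^{a-b}I .
\]
Transposing the gradients exchanges $X$ and $Y$, which gives the second bound in \eqref{eq:pieces}. \qed

\section{Proof of Proposition~\ref{prop:clip}}\label{app:clip}

The second bound in \eqref{eq:pieces} gives
\[
\sum_iH_i''^\top H_i''\preceq\sum_iH_i^\top H_i\preceq\frac{3}{2M}I .
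\]
In particular $\|H_i''\|_2^2\le3/2$. By induction, after each step
\begin{equation}\label{eq:clipinv}
CU=0,\qquad 0\preceq C\preceq MI,\qquad\sum_iH_i''H_i''^\top=C+U\Lambda U^\top,
\end{equation}
where $\Lambda$ is diagonal with entries in $(M,M+3/2]$. To see this, note that $U^\top H_t''=0$. So the matrix $C+H_t''H_t''^\top$ annihilates $U$ and has spectral norm at most $M+3/2$. Its eigenvectors with eigenvalue above $M$ are therefore orthogonal to $U$, and moving them to $U$ restores \eqref{eq:clipinv}.

The two summands in \eqref{eq:clipinv} have orthogonal ranges, so $\sum_iH_i''H_i''^\top\preceq\frac52MI$. If $U$ has $r$ columns, taking traces gives $rM\le\sum_i\|H_i''\|^2\le3N/(2M)$. \qed

\section{Proof of Proposition~\ref{prop:halve}}\label{app:halve}

\paragraph{Size.}
A buffer of cost below $K$ receives either one atom, of cost at most $N\le K$, or at most half the cost of the preceding buffer. By induction, every buffer always has cost below $2K$. A halving keeps at most half the cost and doubles the weight, so it does not increase $\sum cw$. Hence no weight exceeds $W$, and at most $\ell$ buffers are used.

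For the same reason, the atoms that ever enter a given buffer have $\sum cw\le W$. The buffer of weight $w$ is therefore halved at most $W/(Kw)$ times.

\paragraph{Signs.}
Put $V_i=(\theta/w)\diag(\widehat Z_i,-\widehat Z_i)$. Lieb's theorem states that $A\mapsto\tr\exp(S+\log A)$ is concave on positive definite matrices for every symmetric $S$ \citep{lieb}. Together with $\log\cosh V\preceq V^2/2$, it gives
\begin{equation}\label{eq:lieb}
\tfrac12\sum_{\xi=\pm1}\tr\exp\big(S+\xi V-V^2/2\big)\le\tr\exp\big(S-V^2/2+\log\cosh V\big)\le\tr\exp S .
\end{equation}
Choose the signs one at a time to minimize $\Psi_j=\tr\exp\sum_{i\le j}(\xi_iV_i-V_i^2/2)$, evaluating both options to additive accuracy $1/(2K)$. There are fewer than $2K$ atoms and $\Psi_0=2d$, so $\Psi_j\le2d+2\le4d$ throughout. At the end,
\[
\sum_i\xi_iV_i\preceq\tfrac12\sum_iV_i^2+\ln(4d)I .
\]
Since $\widehat Z_i^{\,2}\preceq2w\widehat Z_i$, this yields both matrix inequalities in Algorithm~\ref{alg:halve}. They are preserved when all signs are flipped, so we can also arrange that $\sum_i\xi_ic_i\le0$.

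Each exponent $S$ that we evaluate has $\|S\|_2\le3K$ and $S\preceq(1+\ln4d)I$. So $\tr(I+S/q)^q$ has the required accuracy for some $q=\poly(K,d)$. This trace can be computed one basis vector at a time with $O(d)$ extra numbers.

\paragraph{Error.}
Let $P=\sum\widehat Z$ over the input atoms. Number the buffers by increasing weight. Let $Q_j$ be the sum of $\widehat Z$ over all atoms that ever entered buffer $j$. Let $E_j$ be the sum of $\sum_i\xi_i\widehat Z_i$ over all halvings of that buffer. The stored atoms have $\sum\widehat Z=P+\sum_jE_j$.

What buffer $j$ passes on sums to at most $Q_j+E_j$. By induction, $Q_j\preceq P+\sum_{i<j}E_i$. The bound on the number of halvings gives
\[
\pm E_j\preceq\theta Q_j+\gamma_0I,\qquad\gamma_0=\frac{W\ln(4d)}{\theta K}.
\]
We claim that $\pm E_j\preceq2(\theta P+\gamma_0I)$. If this holds for all earlier buffers, then $\theta Q_j+\gamma_0I\preceq(1+2\ell\theta)(\theta P+\gamma_0I)$, and $2\ell\theta=\delta\le1$. This proves the claim. Summing over $j$, the matrix $\mathcal E=\sum_jE_j$ satisfies $\pm\mathcal E\preceq\delta P+\gamma I$.

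The upper right block of $\mathcal E$ is $E$. With $J=\diag(I,-I)$,
\[
\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}=\tfrac12(\mathcal E-J\mathcal EJ)\preceq\tfrac\delta2(P+JPJ)+\gamma I
=\diag\Big(\delta\sum|Z^\top|+\gamma I,\ \delta\sum|Z|+\gamma I\Big).
\]
Now apply \eqref{eq:block}. \qed

\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

Let the balance parameters be $\lambda_A,\lambda_B$ and the skews $\mu_A,\mu_B\in[1,M]$. Fix a class $k$, and put $\rho=2^k$ and $\bar\rho=2^{|k|}$. We bound $D_L,D_R,W$ for any subset of the atoms of this class.

\paragraph{Bounds for one class.}
A slice satisfies
\[
|A^{[j]\top}|\preceq2^jI,\qquad|A^{[j]\top}|\preceq2^{1-j}A^{[j]}A^{[j]\top},\qquad\rank A^{[j]}\le4^{1-j}\|A^{[j]}\|^2,
\]
and $\sum_jA^{[j]}A^{[j]\top}=AA^\top$. So an atom \eqref{eq:atoms} obeys both
\[
|Z^\top|\preceq2\rho\,A_i^{[j]}A_i^{[j]\top}\otimes I\qquad\text{and}\qquad
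|Z^\top|\preceq2\rho^{-1}I\otimes B_i^{[j+k]}B_i^{[j+k]\top}.
\]
Summing over $i,j$, and arguing in the same way for $|Z|$, we get
\[
D_L\le6\min\{\rho\lambda_A,\ \lambda_B/\rho\},\qquad D_R\le6\min\{\rho/\lambda_A,\ 1/(\rho\lambda_B)\}.
\]
In particular both are at most $6\min\{\rho\mu_A,\mu_B/\rho\}$.

Taking the trace of the smaller of the two balance bounds gives $\sum_i\|A_i\|^2\le3N/\mu_A$, and similarly for $B$. The rank bound then gives
\[
W\le4\rho\sum_i\|A_i\|^2+\frac4\rho\sum_i\|B_i\|^2\le12N\Big(\frac{\rho}{\mu_A}+\frac1{\rho\mu_B}\Big).
\]
Consequently
\begin{equation}\label{eq:three}
D_LD_R\le36/\bar\rho^{\,2},\qquad W\le24N\bar\rho,\qquad W(D_L+D_R)\le288N\min\{\bar\rho^{\,2},M\}.
\end{equation}
The last inequality uses the identity
\[
\Big(\frac{\rho}{\mu_A}+\frac1{\rho\mu_B}\Big)\min\Big\{\rho\mu_A,\frac{\mu_B}{\rho}\Big\}
=\min\Big\{\rho^2,\frac{\mu_B}{\mu_A}\Big\}+\min\Big\{\frac{\mu_A}{\mu_B},\rho^{-2}\Big\}.
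\]

\paragraph{Discarded atoms.}
Applying \eqref{eq:block} to $\sum\widehat Z$ shows that a class sums to spectral norm at most $6/\bar\rho$. The classes with $\bar\rho>1/\eta$ therefore contribute at most $12\eta$ in total. There are at most $TN^2$ atoms, so those of weight below $\eta/(TN^2)$ contribute at most $\eta$.

\paragraph{Remaining atoms.}
Here $\bar\rho\le1/\eta$, so $\delta\le1$ and $W\le24N/\eta$. The chosen $\ell$ is thus admissible in Proposition~\ref{prop:halve}, and $\gamma=4\eta^2W/(\delta N\kappa)$. By \eqref{eq:three} and $\kappa\ge1$,
\[
\|E\|_2^2\le\delta^2D_LD_R+\delta\gamma(D_L+D_R)+\gamma^2\le36\eta^2+1152\eta^2+(96\eta)^2=(102\eta)^2 .
\]
There are $2\log_2(1/\eta)+1$ such classes, which gives the stated error. Each stores atoms of total cost at most $2K\ell$, that is, $O(NK\ell)$ numbers. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

It suffices to obtain the guarantees with $O(\eps)$ in place of $\eps$, for $\eps\le1/48$. If $\eps<1/N$, we store $F_t$ itself. So assume that $\eps\ge1/N$. We first count stored real numbers and then round them.

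\paragraph{A fixed scale.}
Suppose that $\sigma_t\le1/2$. At every step,
\[
G\otimes G=\sum_{\alpha,\beta}H_\alpha''\otimes H_\beta''+\sum_\alpha\big(H_\alpha'\otimes G+G''\otimes H_\alpha'\big).
\]
By Propositions~\ref{prop:split} and~\ref{prop:clip}, all light sequences are balanced with skew at most $M$. Let $\eta\le1/2$ be the largest power of two with $320(h+1)^4\eta\log_2(1/\eta)\le\eps$, so that $1/\eta=\widetilde O(1/\eps)$. By Proposition~\ref{prop:pair}, the first sum is accumulated with total spectral error at most $\eps$.

The second sum is accumulated exactly. Columns are only ever appended to $U$. Hence every earlier heavy part equals $UJ_i$ for the current $U$, where $J_i$ is its coefficient matrix padded with zero rows. We store $\sum_iJ_i\otimes G_i$ and $\sum_iG_i''\otimes J_i$. Multiplying them by $U\otimes I$ and $I\otimes U$ recovers the required sums. By Proposition~\ref{prop:clip} they have $O(N^4/M^2)$ entries. Transposed pieces are handled symmetrically.

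The total storage is
\[
\widetilde O\big(N^2\eps^{-2}\min\{M,\eps^{-2}\}+N^4M^{-2}\big).
\]
The choice $M=\infty$ gives $\widetilde O(N^2\eps^{-4})$. The choice $M=(N\eps)^{2/3}\ge1$ gives $\widetilde O(N^{8/3}\eps^{-4/3})$. We use the better of the two.

\paragraph{Unknown scale.}
Maintain $\tau_t=\tr F_t$. We may assume that $\tau_t>0$. For each power of two $s$, a copy of Algorithm~\ref{alg:skaf} processes the gradients $G_i/\sqrt{2s}$, starting at the first step with $\tau_i>\eps s$. The copy is deleted when $\tau_t>Ns$, or when it would break one of the bounds on norms and storage proved above. By Proposition~\ref{prop:basic}, neither event occurs while $\sigma_t\le s$. Live copies have $\tau_t/N\le s<\tau_t/\eps$, so there are $O(\log(N/\eps))$ of them.

If $\sigma_t\le s<2\tau_t$, the copy is live. The gradients it skipped have $\sigma\le\eps s$. Its sketch, multiplied by $2s$, is thus a matrix $\cS^{(s)}$ with
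\[
\|\cS^{(s)}-\cR(F_t)\|_2\le3\eps s .
\]
To select a copy, start from the power of two $s\in[\tau_t,2\tau_t)$, for which $\sigma_t\le s$. Use the power method below to compute $\nu$ with $\frac12\|\cS^{(s)}\|_2\le\nu\le\|\cS^{(s)}\|_2$.
\begin{itemize}
\item If $\nu\le s/8$, then $\sigma_t\le s/4+3\eps s\le s/2$. Halve $s$ and repeat.
\item Otherwise $\sigma_t\ge s/8-3\eps s\ge s/16$. Stop and set $\cS_t=\cS^{(s)}$.
\end{itemize}
The search ends because $s\ge\sigma_t\ge\tau_t/N$ throughout. The error is at most $48\eps\sigma_t$.

\paragraph{Extracting the factors.}
The stored form allows products with $\cS_t$ and $\cS_t^\top$. Run $O(\eps^{-1}\log N)$ power iterations from each of the $n^2$ basis vectors and keep the best result. One of them has overlap at least $1/n$ with a top right singular vector. So we obtain unit $L,R$ with $\vect(L)^\top\cS_t\vect(R)\ge(1-\eps)\|\cS_t\|_2$. Their value is at least $(1-O(\eps))\sigma_t$. The pair $(|L^\top|,|R^\top|)$ has value at most $\sigma_t$. By \eqref{eq:modulus}, the PSD pair $(|L|,|R|)$ is therefore $O(\eps)$-optimal.

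\paragraph{Rounding.}
In a copy with $\sigma_t\le s$, all stored numbers are bounded by $\poly(NT/\eps)$. Let $\zeta$ be a sufficiently high fixed power of $\eps/(NT)$. We store entries to precision $\zeta/(4N)$, which takes $O(\log(NT/\eps))$ bits each. There are four kinds of data.
\begin{enumerate}
\item \emph{The matrices $X,Y$.} Add $\zeta I$ to both right-hand sides of \eqref{eq:implicit}, solve, and round symmetrically. Rounding changes each matrix by at most $\zeta/4$ in spectral norm. Hence $0\preceq X_i-X_{i-1}-G_iY_iG_i^\top\preceq2\zeta I$, and likewise for $Y$. So \eqref{eq:sub} holds with $(1+2T\zeta)I$ in place of $I$, which still gives $\|X_t\|,\|Y_t\|\le4\sqrt N$. The proof of \eqref{eq:pieces} used only this bound and the inequality $G_iY_iG_i^\top\preceq\Delta_i$, with its analogue for $Y$. It applies unchanged.

\item \emph{The matrices $U,C$.} Round each column once, when it is appended. Let $U$ denote the Gram--Schmidt orthonormalization of the stored columns, so that its earlier columns never change. Before each step, project the stored $C$ onto the orthogonal complement of $U$ and truncate its eigenvalues to $[0,M]$. The first two relations in \eqref{eq:clipinv} then hold exactly. The third acquires an additive error of $\poly(N)\zeta$ per step.

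\item \emph{The atoms.} Shrink each atom slightly and round its factors once, before it enters \texttt{halve}. This keeps $\|Z\|_2\le w$ and does not raise the ranks. Later doublings are exact. Since $\||Z|-|Z'|\|_2\le\|Z^\top Z-Z'^\top Z'\|_2^{1/2}$, the quantities $\sum Z$, $D_L$ and $D_R$ change by at most $\poly(NT)\sqrt\zeta$.

\item \emph{The exact sums.} Rounding them after each step adds at most $T\poly(N)\zeta$ to the error.
\end{enumerate}
Balance was defined with the constant $3$ and proved with constants $3/2$ and $5/2$. The resulting slack in the bounds on $D_L$ and $D_R$ is at least $\eta/\poly(N)$, which absorbs the perturbations in items 2 and 3. Finally, $\tau_t$ is needed only up to a constant factor and is kept in floating point. This proves the theorem. \qed

\paragraph{The randomized variant.}
For independent uniform signs, \eqref{eq:lieb} gives $\mathbb E\Psi_j\le2d$. By Markov's inequality, the sign condition holds with $\ln(4d/q)$ in place of $\ln(4d)$ with probability at least $1-q$, conditionally on the past. We make the same replacement in $K$ and take a union bound over the halvings.

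With $M=\infty$, a step then consists of $\widetilde O(1)$ matrix products and SVDs. It keeps $\widetilde O(1)$ new atoms, each of which moves at most $\ell$ times. A product with $\cS_t$ costs $O(cN^2)$ per atom, or $\widetilde O(N^3\eps^{-4})$ in total. The power method needs $\widetilde O(1/\eps)$ such products from a random start.

\section{Proof of Proposition~\ref{prop:light}}\label{app:light}

We show that the answer has value at least $s/4$, and that $\sigma_t=O(h^3s)$.

The value of a PSD pair does not decrease with time, so it suffices to check the first claim at a reset. After a reset of the first kind, the value is at least $\|G\|_2^2=s/4$. For a reset of the second kind, let $s_0=s/2$ be the old scale and $r^2=\|X\|^2+\|Y\|^2>4N$. Take inner products of \eqref{eq:sub}, for the rescaled gradients since the last reset, with $X$ and $Y$. This gives
\[
r^2\le\tr X+\tr Y+\frac2{s_0}\langle F_t,X\otimes Y\rangle .
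\]
Since $\tr X+\tr Y\le\sqrt N\,r\le r^2/2$, we get $\langle F_t,X\otimes Y\rangle\ge s_0r^2/4\ge(s/4)\|X\|\|Y\|$.

For the second claim, consider the gradients processed at one scale $s_0$, excluding the one that triggers the next reset. After rescaling they satisfy both hypotheses of Proposition~\ref{prop:split}. The better of the two forms of \eqref{eq:cs} gives
\[
\Big\|\sum_iH_i^{ab}\otimes H_i^{a'b'}\Big\|_2\le\tfrac32\,2^{-|(a-b)-(a'-b')|/2}.
\]
Summing over the four indices shows that these gradients have $\sigma=O(h^3s_0)$. The triggering gradient has $\|G\|_2^2$ at most the next scale. The scale at least doubles at each reset, so the triangle inequality gives $\sigma_t=O(h^3s)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For two Fisher matrices, let $\Delta(F,F')$ be the maximum of $\langle F-F',X\otimes Y\rangle$ over symmetric unit $X,Y$.

\begin{lemma}\label{lem:sep}
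Let $F,F'$ come from gradients whose last row and last column vanish. Suppose that $\sigma(F),\sigma(F')\le C_1$ and $\Delta:=\Delta(F,F')>2064\,C_1\eps$. Then there is a common continuation of at most $n^2$ gradients after which no pair is $\eps$-optimal for both sequences.
\end{lemma}

\begin{proof}
Until the last step, all matrices are supported on the first $n-1$ coordinates. Split the maximizers in the definition of $\Delta$ into positive and negative parts. The norms of the two parts sum to at most $\sqrt2$. So, after possibly exchanging $F$ and $F'$, there are PSD unit $X,Y$ with
\[
\langle F-F',X\otimes Y\rangle\ge\Delta/2 .
\]
Let $\Gamma=128C_1$. Append the gradients $\sqrt{\Gamma x_iy_j}\,u_iv_j^\top$, where $(x_i,u_i)$ and $(y_j,v_j)$ are the eigenpairs of $X$ and $Y$. This adds $\Gamma X\otimes Y$ to both Fisher matrices. Call the new optimal values $\sigma_+$ and $\sigma_+'$. Both lie in $[\Gamma,129C_1]$.

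Let the PSD unit pair $(X',Y')$ attain $\sigma_+'$. Then $\Gamma\langle X,X'\rangle\langle Y,Y'\rangle\ge\Gamma-C_1$, so both inner products are at least $1-1/128$. Hence $\|X-X'\|,\|Y-Y'\|\le1/8$, and
\[
\sigma_+-\sigma_+'\ge\langle F-F',X'\otimes Y'\rangle\ge\Delta/2-\Delta\big(\|X-X'\|+\|Y-Y'\|\big)\ge\Delta/4 .
\]

Put $z=(\sigma_++\sigma_+')/2$ and $g=(\sigma_+-\sigma_+')/2\ge\Delta/8$. Append the last gradient $\sqrt z\,e_ne_n^\top$. For unit $L,R$, let $\omega$ be the product of the Frobenius norms of their leading $(n-1)\times(n-1)$ blocks. By Cauchy--Schwarz, $|L_{nn}R_{nn}|\le1-\omega$. The values of $(L,R)$ on the two sequences are therefore at most
\[
\omega\sigma_++(1-\omega)z=\sigma_+-(1-\omega)g\qquad\text{and}\qquad\omega\sigma_+'+(1-\omega)z=z-\omega g .
\]
The optimal values are $\sigma_+$ and $z$. So on one of the sequences the pair loses at least $g/2\ge\Delta/16>129C_1\eps$, and it is not $\eps$-optimal there.
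\end{proof}

\begin{lemma}\label{lem:pack}
There is an absolute constant $C_1$ with the following property. Let $p=\lfloor(n-1)/2\rfloor$ and $1\le a\le b\le p$. There are at least $\frac12\exp(abp^2/8)$ sequences of $ab$ gradients, with vanishing last row and column, such that each has $\sigma(F)\le C_1$ and any two have $\Delta(F,F')\ge a^{-3/4}b^{-1/4}$.
\end{lemma}

\begin{proof}
Put $k=ab$. Take an array of sign matrices $S_{ij}\in\{\pm1\}^{p\times p}$, for $i\le a$ and $j\le b$. Define
\[
G_{ij}=\diag(A_{ij},B_{ij}),\qquad A_{ij}=(kp)^{-1/2}S_{ij},\qquad B_{ij}=k^{-1/4}e_ie_j^\top\in\R^{a\times b},
\]
padded with zeros to size $n\times n$. Let $\mathbf S$ be the $ap\times bp$ block matrix with blocks $S_{ij}$.

A matrix of independent uniform signs has expected spectral norm at most a constant times the square root of its longer side \citep[Section~4.4]{vershynin}. Apply this, with Markov's inequality, to $\mathbf S$ and to the block row and block column formed from all the $S_{ij}$. For an absolute $C_1\ge1$, at least half of all arrays satisfy
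\[
\Big\|\sum A_{ij}A_{ij}^\top\Big\|_2\le C_1,\qquad\Big\|\sum A_{ij}^\top A_{ij}\Big\|_2\le C_1,\qquad\|\mathbf S\|_2\le C_1\sqrt{bp}.
\]
Call these arrays good.

Up to permutations of rows and columns, $\cR(F)$ is block diagonal with four nonzero blocks. For a good array they are bounded as follows.
\begin{itemize}
\item The block $\sum A_{ij}\otimes A_{ij}$ has norm at most $C_1$, by \eqref{eq:cs}.
\item The block $\sum B_{ij}\otimes B_{ij}=k^{-1/2}\vect(I_a)\vect(I_b)^\top$ has norm $1$.
\item The block $\sum B_{ij}\otimes A_{ij}=k^{-3/4}p^{-1/2}\,\mathbf S$ has norm at most $C_1a^{-3/4}b^{-1/4}$. The block $\sum A_{ij}\otimes B_{ij}$ has the same norm.
\end{itemize}
Hence $\sigma(F)\le C_1$.

An array has $kp^2$ signs. By Hoeffding's inequality, a Hamming ball of radius $kp^2/4$ contains at most a fraction $\exp(-kp^2/8)$ of all arrays. A greedy choice therefore gives at least $\frac12\exp(kp^2/8)$ good arrays at pairwise distance at least $kp^2/4$. For any two of them, $\|\mathbf S-\mathbf S'\|^2\ge kp^2$ and $\rank(\mathbf S-\mathbf S')\le ap$. Thus $\|\mathbf S-\mathbf S'\|_2\ge\sqrt{bp}$.

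Finally, for $V\in\R^{b\times p}$,
\[
G_{ij}\begin{pmatrix}0&V^\top\\V&0\end{pmatrix}G_{ij}^\top=\begin{pmatrix}0&(B_{ij}VA_{ij}^\top)^\top\\B_{ij}VA_{ij}^\top&0\end{pmatrix}.
\]
So symmetric test matrices attain the full spectral norm of the difference of the cross blocks. This gives $\Delta(F,F')\ge k^{-3/4}p^{-1/2}\sqrt{bp}=a^{-3/4}b^{-1/4}$.
\end{proof}

\paragraph{Conclusion of the proof.}
Let $\eps_0=1/(4128\,C_1)$ and $q=(\eps_0/\eps)^4\ge1$. Choose
\[
b=\min\{p,\lfloor q\rfloor\},\qquad a=\min\{b,\lfloor(q/b)^{1/3}\rfloor\}.
\]
Then $a^3b\le q$, so any two sequences from Lemma~\ref{lem:pack} have $\Delta\ge4128\,C_1\eps$. If the algorithm reached the same state on two of them, it would return the same pair after their common continuation. This contradicts Lemma~\ref{lem:sep}. The total length is at most $p^2+n^2\le2n^2$.

The algorithm therefore needs at least $abp^2/8-1$ bits. If $q\le p$, then $ab\ge q/2$. Otherwise $b=p$ and $a\ge\frac12\min\{p,(q/p)^{1/3}\}$. In both cases
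\[
abp^2\ge\tfrac12\min\{p^2q,\ p^{8/3}q^{1/3},\ p^4\}=\Omega(\cM(n,\eps)).
\]

It remains to limit the precision of the inputs. The forced loss is at least $\Delta/16$, the permitted loss is at most $\Delta/32$, and $\Delta\ge1/n$. Rounding all gradient entries to a sufficiently large multiple of $\log n$ bits changes every value by $o(1/n)$. The contradiction persists. \qed

\end{document}
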